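\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf The Oracle Complexity of Block-Coordinate Second-Order Methods for Smooth Convex Minimization}
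\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine, up to logarithmic factors, the number of iterations needed to minimize a smooth convex function when each iteration reveals the gradient and the Hessian only on some blocks of coordinates. This is the information used by the coordinate form of the Stochastic Subspace Cubic Newton method of Hanzely, Doikov, Richt\'arik and Nesterov. Suppose that the gradient is $L$-Lipschitz, the Hessian is $M$-Lipschitz, a minimizer lies within distance $R$, and the dimension of the blocks is unrestricted. If a method may select any $\tau\ge2$ out of $b$ blocks, and $n=b/\tau$, then the complexity of reaching a sufficiently small accuracy $\eps$ is
\[
\min\Bigl\{\,n\sqrt{LR^2/\eps},\ \ n^2+n^{8/7}\bigl(MR^3/\eps\bigr)^{2/7}\Bigr\}.
\]
The lower bound holds for all randomized methods, with any adaptive selection rule and unlimited memory. Once $n$ exceeds an absolute constant, it holds even if each iteration also minimizes the function exactly over the selected blocks. We also find the complexity of every fixed sampling that gives all blocks the same probability, and we extend the lower bound to single coordinates selected obliviously. The lower bounds are our contribution, and they use a superpolynomially large dimension. The matching upper bounds follow by assembling full derivatives and running known methods.
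\end{abstract}

\tableofcontents

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is convex and has Lipschitz continuous gradient and Hessian. The dimension $d$ is large, and we can afford to differentiate $f$ only with respect to a part of the variables at a time.

\subsection{Second-order coordinate methods}

A second-order coordinate method picks a set $S$ of coordinates and a point $x$, and then uses
\[
(\nabla f(x))_S\qquad\text{and}\qquad(\nabla^2f(x))_{S,S}.
\]
The Stochastic Subspace Cubic Newton method (SSCN) of Hanzely et al.~\cite{sscn} minimizes a cubic model built from these data. Let $L$ and $M$ be the Lipschitz constants of the gradient and of the Hessian, let $R$ bound the distance to a solution, and put
\begin{equation}\label{eq:kK}
\kappa:=\frac{LR^2}{\eps},\qquad K:=\frac{MR^3}{\eps}.
\end{equation}
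If $S$ contains a fraction $1/n$ of the coordinates, the leading terms of the complexity bound for SSCN are $(n-1)\kappa+nK^{1/2}$, with $R$ the radius of the initial sublevel set. The authors of \cite{sscn} ask for an accelerated version whose rate lies between those of accelerated coordinate descent and accelerated cubic Newton.

This raises a more basic question: \emph{what is the best rate that such information allows?} There are two simple ways to use it. One may ignore the Hessians and run an accelerated first-order method, at a cost of $n$ calls per gradient. Or one may assemble entire Hessians, at a cost of about $n^2$ calls each. Subspace Newton methods are motivated by the hope of doing better than both. A method might use the part of the Hessian seen so far as a preconditioner, choose the next set according to what it has learned, or solve the subspace problem exactly. We show that, for blocks of large dimension, none of this improves the worst-case complexity by more than logarithmic factors.

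\subsection{Contributions}

For $0\le\pi\le p\le1$ and $p>0$, define
\begin{equation}\label{eq:N}
N(p,\pi):=\min\left\{\frac{\sqrt\kappa}{p},\ \ \frac1\pi+\frac{K^{2/7}}{p^{6/7}\,\pi^{1/7}}\right\},
\end{equation}
where the second expression is $+\infty$ if $\pi=0$. The lower bounds below hold for all randomized methods. They assume that $\kappa$ exceeds an absolute constant, and that the dimension is large enough in terms of the other parameters. Our proof needs a superpolynomial dimension.

\begin{itemize}
\item[(a)] {\bf Complexity under arbitrary selection rules.} Suppose that a method may choose any $\tau\ge2$ of $b$ blocks in each call, adaptively, and let $n=b/\tau$. Up to logarithmic factors that do not depend on the dimension of the blocks, the complexity is
\[
N(1/n,1/n^2)=\min\bigl\{n\sqrt\kappa,\ n^2+n^{8/7}K^{2/7}\bigr\}
\]
(Theorems~\ref{thm:upper} and~\ref{thm:free}). So the Hessian blocks are of no help in the worst case until $\sqrt\kappa$ exceeds $n+n^{1/7}K^{2/7}$. Beyond that point $L$ plays no role.

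\item[(b)] {\bf Complexity of each fixed sampling.} Suppose that the blocks are drawn from a fixed distribution in which each block has probability $p$. Let $\pi$ be the smallest probability with which two blocks appear together. Up to logarithmic factors, the complexity is $N(p,\pi)$ (Theorems~\ref{thm:upper} and~\ref{thm:fixed}). In particular, uniform sampling of $\tau$ blocks is as good as any greedy or adaptive rule.

\item[(c)] {\bf Single coordinates.} The lower bound in (a) also holds when each call involves at most $d/n$ individual coordinates, provided that they are selected independently of the oracle's answers (Theorem~\ref{thm:free}). This covers uniformly random subsets, the basic example in \cite{sscn}. A cyclic schedule attains the bound up to logarithmic factors.

\item[(d)] {\bf Exact subspace minimization does not help.} For $n$ above an absolute constant, the lower bounds in (a) and (c) remain valid when each call also returns an exact minimizer of $f$ over the selected coordinates (Corollary~\ref{cor:exact}).
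\end{itemize}

The upper bounds are short reductions to accelerated gradient descent and to the lazy Hessian method of Zhang et al.~\cite{lazy}. The main work is in the lower bounds. We do not treat composite objectives, non-coordinate subspaces, or adaptive selection of single coordinates.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean for vectors and spectral for matrices. The starting point is the origin, and $C$ and $c$ denote positive absolute constants.

\begin{assumption}\label{as:class}
The function $f:\R^d\to\R$ is convex and twice differentiable. Its gradient is $L$-Lipschitz, its Hessian is $M$-Lipschitz, and it has a minimizer of norm at most $R$.
\end{assumption}

We write $\cF$ for this class and $f^*$ for the optimal value. The case $M=0$ of quadratic functions is allowed. The coordinates are split into $b$ blocks of equal dimension $D$, so that $d=bD$. We identify a set of blocks with its set of coordinates, and $\R^S$ is the space of vectors supported on $S$.

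\begin{definition}[Oracle]
A call at $(x,S)$ returns $f(x)$, $(\nabla f(x))_S$ and $(\nabla^2f(x))_{S,S}$.
\end{definition}

A method makes calls $(x^1,S_1),\dots,(x^T,S_T)$ and outputs a point $x^{T+1}$. Each point may be any measurable function of the earlier answers and of random coins. There is no span condition, and no limit on memory or arithmetic. We consider three rules for the sets.

\begin{itemize}
\item[(R1)] \emph{Fixed sampling.} The sets $S_t$ are independent draws from a distribution $\cD$ on sets of blocks. Each block has the same probability $p>0$, and $\pi:=\min_{i,j}\Prob(\text{blocks $i$ and $j$ both lie in }S)$.
\item[(R2)] \emph{Free selection.} The method chooses any set $S_t$ of at most $\tau$ blocks, using the earlier answers and its coins. We put $p:=\tau/b$.
\item[(R3)] \emph{Oblivious selection of coordinates.} Here $D=1$. The sets have at most $\tau$ elements, and the whole sequence $(S_t)$, deterministic or random, is independent of $f$ and of the answers. We put $p:=\tau/d$.
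\end{itemize}

The condition of equal probabilities in (R1) is the uniformity assumption of \cite{sscn}, written for blocks. In the lower bounds for (R1) and (R3), the method may know the entire sequence of sets in advance. The \emph{complexity} is the least $T$ for which some method achieves $f(x^{T+1})-f^*\le\eps$ with probability at least $1/2$ for each $f\in\cF$.

\section{Algorithm}\label{sec:alg}

The optimal method uses the oracle only to collect full derivatives. It relies on two known results. First, accelerated gradient descent reaches accuracy $\eps$ with $\cO(1+\sqrt\kappa)$ gradients \cite{nesterov}. The second result is recent.

\begin{lemma}[{Zhang, Chen, Liu and Zhang \cite[Theorem 4.1]{lazy}}]\label{lem:lazy}
For every integer $m\ge2$ there is a method that evaluates the Hessian at most once per $m$ gradients and has the following guarantee. If $f$ is convex, has an $M$-Lipschitz Hessian and has a minimizer of norm at most $R$, then the method reaches accuracy $\eps$ with
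$\cO\bigl((m+m^{1/7}K^{2/7})\log^{11/3}m\bigr)$ gradients.
\end{lemma}

\begin{algorithm}[h]
\caption{Assembling full derivatives}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $p$, $\pi$, $L$, $M$, $R$, $\eps$; under (R2) and (R3) take $\pi=p^2$
\IF{the first expression in \eqref{eq:N} is the smaller one}
\STATE Run accelerated gradient descent
\ELSE
\STATE Run the method of Lemma~\ref{lem:lazy} with $m=\lceil p/\pi\rceil+1$
\ENDIF
\STATE When $\nabla f(x)$ is requested, call the oracle at $x$ until every block has appeared
\STATE When $\nabla^2f(x)$ is requested, call the oracle at $x$ until every pair of blocks has appeared together
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:class} hold and let $\kappa\ge1$.
\begin{enumerate}
\item Under (R1), Algorithm~\ref{alg:main} reaches accuracy $\eps$ with
$\cO\bigl(N(p,\pi)\log(2b)\log^{11/3}(2+p/\pi)\bigr)$ calls in expectation. The last factor is absent when the first expression in \eqref{eq:N} is the smaller one.
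\item Under (R2) or (R3) with $\tau\ge2$, there is a deterministic cyclic schedule with which it needs
$\cO\bigl(N(p,p^2)\log^{11/3}(2/p)\bigr)$ calls.
\end{enumerate}
\end{theorem}

\subsection{Special cases}

Together with the lower bounds of Section~\ref{sec:global}, the theorem gives the following complexities for large blocks, up to logarithmic factors.

\begin{itemize}
\item {\bf Full-space methods.} For $p=\pi=1$ we obtain $\min\{\sqrt\kappa,\,1+K^{2/7}\}$, the known complexity of second-order methods.
\item {\bf One block per call.} If a single block out of $b\ge2$ is drawn uniformly, then $\pi=0$ and the complexity is $b\sqrt\kappa$, however small $M$ is.
\item {\bf Uniform minibatches.} If $\tau\ge2$ blocks are drawn uniformly, then $\pi=\frac{\tau(\tau-1)}{b(b-1)}\in[p^2/2,\,p^2]$. The complexity is the same as under free selection.
\item {\bf Quadratic minimization.} For $M=0$, one gradient and one Hessian determine $f$. Under (R2) with $\tau\ge2$ the complexity is $\Theta(\min\{n\sqrt\kappa,\,n^2\})$, where $n=1/p$, with no logarithmic loss. Storing Hessian blocks gains nothing until a constant fraction of the matrix could have been read.
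\end{itemize}

\section{Related Literature}

The following lines of work are closest to ours.

\begin{itemize}
\item \emph{Subspace Newton methods} include SDNA \cite{sdna}, randomized block cubic Newton \cite{rbcn}, randomized subspace Newton \cite{rsn} and SSCN \cite{sscn}. Non-convex versions appear in \cite{zhao,cartis}. These papers give upper bounds for particular methods. We know of no earlier lower bound for general randomized methods in which the sampled Hessians overlap and can be combined across iterations.

\item \emph{Full second-order methods} have complexity of order $K^{2/7}$. The upper bound is due to Monteiro and Svaiter \cite{ms}, with the logarithm removed in \cite{kg,chjjs}. The lower bound is due to Arjevani, Shamir and Shiff \cite{ass}, and randomized methods are treated in \cite{ah,gkns}.

\item \emph{Lazy Hessians} were introduced by Doikov, Chayti and Jaggi \cite{dcj}. The closest work to ours is that of Zhang et al.~\cite{lazy}. Besides Lemma~\ref{lem:lazy}, they prove a matching lower bound for deterministic methods that pay for whole gradients and whole Hessians. We borrow from them the idea of cutting a quadratic chain into stages and applying a nonlinear function to each stage. The exponent $1/7$ has this origin. Their bound does not apply to our oracle, which hands out a new piece of the Hessian in every call. Indeed, the links of their chain have rank one, and a rank-one coupling is determined by one row and one column of blocks. We replace these links by tall Gaussian matrices and track which of their pieces a method can use.

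\item \emph{Lower bounds with partial information.} Arjevani and Shamir \cite{as} show that component Hessians do not help in finite-sum problems, for a restricted class of algorithms. Li and Grigas \cite{lg} prove block-coordinate lower bounds for first-order linear-span methods. Flat regions that hide later parts of a chain from randomized methods were used by Woodworth and Srebro \cite{ws}, and we use this device too.

\item \emph{Lower bounds for quadratics} against randomized methods are known for matrix--vector queries \cite{bhsw,dem} and for exact function values \cite{dorn}. Simulating one of our calls by such queries costs a factor that grows with $|S|$, so these results do not give our bounds.
\end{itemize}

\section{Global Complexity Bounds}\label{sec:global}

We first describe the hard function and a combinatorial measure of a method's progress on it. We then state the lower bounds. All proofs are in the Appendix.

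\subsection{Setup}\label{sec:setup}

Fix a number of \emph{stages} $B\ge1$, a number of \emph{layers} per stage $m\ge3$, and a large integer $r$. Put
\[
\theta:=\frac1{40B^2m},\qquad \eta:=\frac{\theta}{3m},\qquad \rho:=2\sqrt{Bm},\qquad \alpha:=\frac{10^{-6}}{B^3m^2}.
\]
Fix two large sets of coordinates $P_1$ and $P_2$, called \emph{pools}, which are either equal or disjoint. For $j>2$, let $P_j$ be $P_1$ if $j$ is odd and $P_2$ if $j$ is even.

For $s\le B$ and $j\le m$, choose pairwise disjoint layers $I_{s,j}\subset P_j$ with $|I_{s,j}|=r^j$, uniformly at random. Write $x_{s,j}$ for the restriction of $x$ to $I_{s,j}$. Let $\mG_{s,j}\in\R^{r^j\times r^{j-1}}$ be independent matrices with independent $\mathcal N(0,r^{-j})$ entries. Define
\[
u_{s,0}:=1,\qquad u_{s,j}:=\mG_{s,j}u_{s,j-1},\qquad a_{s,j}(x):=\frac{\la u_{s,j},x_{s,j}\ra}{\|u_{s,j}\|^2}.
\]
Each stage has a scalar input: $x_{1,0}:=1$, and $x_{s,0}:=a_{s-1,m}(x)$ for $s\ge2$. The quadratic of stage $s$ is $q_s:=\sum_{j=1}^m\ell_{s,j}$, where
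\begin{equation}\label{eq:link}
\ell_{s,j}(x):=(1+\eta)\bigl(\|x_{s,j-1}\|^2+\|x_{s,j}\|^2\bigr)-2\la x_{s,j},\mG_{s,j}x_{s,j-1}\ra .
\end{equation}
A tall Gaussian matrix is nearly an isometry, so $\ell_{s,j}$ behaves like $\|x_{s,j}-\mG_{s,j}x_{s,j-1}\|^2$. Unlike that expression, \eqref{eq:link} is affine in $\mG_{s,j}$. This lets us describe exactly what a call reveals.

If $B=1$, the hard function is $f:=q_1$. For $B\ge2$, let $h$ be the convolution of $\max\{t,0\}$ with a smooth even probability density supported in $[-1,1]$. Then $h$ is smooth and convex, $h(t)=0$ for $t\le-1$, $h(t)=t$ for $t\ge1$, $0\le h'\le1$, and $h(t)\ge\max\{t,0\}$. Set
\begin{equation}\label{eq:f}
F:=\sum_{s=1}^B\theta\,h\Bigl(\frac{q_s}{\theta}-2\Bigr),\qquad
W(x):=14\|x\|^2-15\rho^2,\qquad
f:=W+\rho^2h\Bigl(\frac{F-W}{\rho^2}\Bigr).
\end{equation}
Stage $s$ is invisible wherever $q_s<\theta$. The function $f$ is a smooth maximum of $F$ and $W$, and the term $W$ makes distant queries uninformative.

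Let $\cG_0$ be the event that $\|\mG_{s,j}^\top\mG_{s,j}-\mI\|\le\eta/2$ for all $s$ and $j$.

\begin{lemma}\label{lem:function}
On $\cG_0$, the function $f$ is smooth and convex, and it has a minimizer of norm at most $3\sqrt{Bm}$. Its gradient is $C$-Lipschitz. Its Hessian is $CB\sqrt m$-Lipschitz, and is constant if $B=1$. Moreover,
\[
f(x)-f^*\ge\frac1{20Bm}
\]
whenever, for some $s$, either $|a_{s,m}(x)|\le\frac12$ or $\|x_{s,m}\|\ge5\rho$.
\end{lemma}

To measure progress, suppose that the coordinates are partitioned into \emph{cells}, and that every $S_t$ is a union of cells. Under (R1) and (R2) the cells will be the blocks. We regard the output as step $T+1$, with $S_{T+1}=\emptyset$. The steps $1,\dots,T+1$ are divided into intervals called \emph{windows}, and the method will be able to work only on stage $s$ during window $s$.

A \emph{path} is a sequence of cells $\omega=(c_1,\dots,c_j)$ with $1\le j\le m$. Its \emph{weight} is
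\[
\nu(\omega):=\prod_{l\le j}\nu_l(c_l),\qquad \nu_l(c):=\frac{|c\cap P_l|}{|P_l|}.
\]
We write $\omega^-$ for $\omega$ without its last cell.

\begin{definition}\label{def:open}
Fix a window and a step $t$ in it. Two cells are \emph{linked} at $t$ if both lie in $S_{t'}$ for some earlier step $t'$ of the window. Every path of length one is \emph{open} at $t$. A path $\omega=(c_1,\dots,c_j)$ with $j\ge2$ is open at $t$ if $\omega^-$ is open at $t$ and one of the following holds:
\begin{enumerate}
\item[(i)] $c_{j-1}$ and $c_j$ are linked at $t$;
\item[(ii)] $c_j\subset S_{t'}$ for some earlier step $t'$ of the window at which $\omega^-$ was open.
\end{enumerate}
The window is \emph{slow} if the paths of length $m$ that are open at its last step have total weight at most $\alpha$.
\end{definition}

A path that is open stays open until the end of the window. The two conditions describe two ways to carry a known vector through a piece of $\mG_{s,j}$. In (i), the piece has been read from a Hessian. In (ii), it has been applied to the vector through a gradient.

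\subsection{Theory}

The key lemma says that a method has no other way to make progress, whatever it computes. Call the pair $(B,m)$ \emph{admissible} if
\begin{equation}\label{eq:admiss}
Bm\le c_0\sqrt\kappa,\qquad\text{and either }\ B=1\ \text{ or }\ B^{7/2}m^3\le c_0K,
\end{equation}
where $c_0\le1$ is a small absolute constant.

\begin{lemma}\label{lem:key}
Let $(B,m)$ be admissible, and fix integers $T$ and $\bar b$. If both pools are large enough in terms of $B,m,T,\bar b$, then there is a distribution on $\cF$ with the following property. Take any partition of the coordinates into at most $\bar b$ cells, and any division of the steps $1,\dots,T+1$ into at most $B$ windows. Take any deterministic method whose sets are unions of cells and whose windows are slow, whatever answers it receives. Then $f(x^{T+1})-f^*>\eps$ with probability at least $0.9$.
\end{lemma}

The distribution does not depend on the cells, the windows or the method. For a fixed sampling, we apply the lemma to two blocks that are rarely drawn together.

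\begin{theorem}[Fixed sampling]\label{thm:fixed}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, let $\cD$ be as in (R1), and let $D$ be large enough in terms of $b,p,\pi,\kappa,K$. For every randomized method that makes at most $c\,N(p,\pi)$ calls, there is $f\in\cF$ on which the error exceeds $\eps$ with probability at least $3/4$.
\end{theorem}

Under free selection no such pair of blocks exists, since the method can link any pair it likes. We therefore spread each layer over all blocks. The method can link few pairs within a window, and it must get past many consecutive pairs to open a path.

\begin{lemma}\label{lem:slow}
Let both pools consist of all $d$ coordinates, and suppose that $|S_t|\le pd$ for all $t$. Consider a window with at most
\[
2^{-14}\min\{m/p,\ 1/p^2\}
\]
steps before its last one. The paths of length $m$ that are open at its last step have total weight at most $2^{-m}$.
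\end{lemma}

\begin{theorem}[Arbitrary selection]\label{thm:free}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$. Assume either (R2), with $D$ large enough in terms of $b,\kappa,K$, or (R3), with $d$ large enough in terms of $p,\kappa,K$. For every randomized method that makes at most
\[
\frac{c\,N(p,p^2)}{1+p\log(2+K)}
\]
calls, there is $f\in\cF$ on which the error exceeds $\eps$ with probability at least $3/4$.
\end{theorem}

The denominator is at most $2$ when $1/p\ge\log(2+K)$.

\begin{corollary}[Exact subspace minimization]\label{cor:exact}
If $p\le2^{-14}$, then Theorem~\ref{thm:free} remains true, with a smaller $c$, when a call at $(x,S)$ also returns the minimizer of $f$ over $x+\R^S$ that is nearest to $x$.
\end{corollary}

\begin{remark}
The proofs apply unchanged if a call returns the derivatives of all orders of $f$ at $x$ along $\R^S$. The lower bounds also hold when $L$ and $M$ are replaced by Lipschitz constants along the subspaces, such as the constants $M_{\mathbf S}$ of \cite{sscn}, because this only enlarges the class.
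\end{remark}

\begin{remark}
Some condition on the dimension is necessary, since cutting-plane methods need only about $d\log(1/\eps)$ gradients. Ours is much stronger than that, because the last layer alone has $r^m$ coordinates. This matters in one case. For independent uniform subsets of \emph{single} coordinates, Theorem~\ref{thm:upper} has a factor $\log d$, which is not small in our construction. So under (R3) we determine the complexity of the best oblivious schedule, but we do not show that uniform sampling attains it.
\end{remark}

\section{Future Work}

We close with the questions that our argument leaves open.

\paragraph{Other subspaces.} The early layers of our function occupy few coordinates. A method that selects single coordinates adaptively could concentrate on them, and dense sketches would mix them. The complexity may be smaller in these models.

\paragraph{Polynomial dimension.} Random orthogonal links would avoid the growth of the layers. One would then have to control their distribution after a constant fraction of the entries has been revealed.

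\paragraph{Limited memory.} The second branch of Algorithm~\ref{alg:main} stores a full Hessian, while SSCN stores only one subspace Hessian. We do not know whether a rate free of $L$ is possible with the memory of SSCN.

\paragraph{Composite objectives.} The lower bounds apply to problems with an additional separable convex term, since that term may be zero. A matching upper bound would need a composite version of Lemma~\ref{lem:lazy}.

\appendix
\part*{Appendix}

\section{Table of Frequently Used Notation}

\begin{center}
\begin{tabular}{lll}
\toprule
$\kappa$, $K$ & $LR^2/\eps$ and $MR^3/\eps$ & \eqref{eq:kK}\\
$b$, $D$, $\tau$ & number of blocks, their dimension, blocks per call & Section~\ref{sec:prelim}\\
$p$, $\pi$ & probability of a block and of the rarest pair & Section~\ref{sec:prelim}\\
$B$, $m$, $r$ & stages, layers per stage, growth factor of the layers & Section~\ref{sec:setup}\\
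$\theta$, $\eta$, $\rho$, $\alpha$ & threshold, slack in the links, radius, allowed open weight & Section~\ref{sec:setup}\\
$u_{s,j}$, $a_{s,j}(x)$ & planted vector of a layer and the coefficient of $x$ along it & Section~\ref{sec:setup}\\
$\nu(\omega)$ & weight of a path & Section~\ref{sec:setup}\\
$\cH_t$, $z_\omega$ & information before step $t$, vector of a path & Section~\ref{sec:trunc}\\
$\Pi_V$ & orthogonal projection onto $V$ & \\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}

Under (R1), some block is still missing after $t$ calls with probability at most $be^{-pt}$. Some pair is still missing with probability at most $b^2e^{-\pi t}$. So a gradient costs $\cO(\log(2b)/p)$ calls in expectation, and a Hessian costs $\cO(\log(2b)/\pi)$. This proves the claim for accelerated gradient descent.

In the other branch, $m$ is of order $p/\pi$, so one Hessian costs no more than a constant times the bound for $m$ gradients. By Lemma~\ref{lem:lazy}, the expected number of calls is
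\[
\cO\Bigl(p^{-1}\bigl(m+m^{1/7}K^{2/7}\bigr)\log(2b)\log^{11/3}m\Bigr),
\]
which is the stated bound. Stopping after twice the expected number of calls gives success probability at least $1/2$.

Under (R2) or (R3), split the blocks into $g\le4/p$ groups of at most $\lfloor\tau/2\rfloor$ blocks each. Let the odd steps cycle through the groups, and let the even steps cycle through the unions of two groups. Any $2g$ consecutive steps cover all blocks, and any $2g^2$ consecutive steps cover all pairs. The same count applies with $\pi=p^2$ and without the factor $\log(2b)$. \qed

\section{Proofs for Section~\ref{sec:global}}

\subsection{Proof of Lemma~\ref{lem:function}}

\emph{The links.} On $\cG_0$ we have $0.99\le\|u_{s,j}\|^2\le1.01$, because $\eta m\le1/360$. We drop the index $s$ and write
\[
\ell_j=\|x_j-\mG_jx_{j-1}\|^2+x_{j-1}^\top\bigl((1+\eta)\mI-\mG_j^\top\mG_j\bigr)x_{j-1}+\eta\|x_j\|^2 .
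\]
It follows that
\begin{equation}\label{eq:linkbounds}
\|x_j-\mG_jx_{j-1}\|^2+\frac\eta2\bigl(\|x_{j-1}\|^2+\|x_j\|^2\bigr)\ \le\ \ell_j\ \le\ 3\bigl(\|x_{j-1}\|^2+\|x_j\|^2\bigr).
\end{equation}
Thus $q_s$ is a nonnegative convex quadratic, and
\begin{equation}\label{eq:qupper}
q_s(x)\le6\Bigl(x_{s,0}^2+\sum_{j=1}^m\|x_{s,j}\|^2\Bigr).
\end{equation}
Let $\hat x$ equal $u_{s,j}$ on each layer and zero elsewhere. Then $\|\hat x\|\le\rho$, all the inputs $\hat x_{s,0}$ equal $1$, and
\[
\ell_j(\hat x)=\|u_{j-1}\|^2-\|u_j\|^2+\eta\bigl(\|u_{j-1}\|^2+\|u_j\|^2\bigr)\le3\eta .
\]
Hence $q_s(\hat x)\le3\eta m=\theta$.

\emph{The chain inequality.} We have
\[
a_j-a_{j-1}=\frac{\la u_j,\,x_j-\mG_jx_{j-1}\ra}{\|u_j\|^2}
+\frac{\la(\mG_j^\top\mG_j-\beta\mI)u_{j-1},\,x_{j-1}\ra}{\|u_j\|^2},
\qquad \beta:=\frac{\|u_j\|^2}{\|u_{j-1}\|^2},
\]
and $\|\mG_j^\top\mG_j-\beta\mI\|\le\eta$. So $|a_j-a_{j-1}|\le1.02\,(\|x_j-\mG_jx_{j-1}\|+\eta\|x_{j-1}\|)$, and \eqref{eq:linkbounds} gives $(a_j-a_{j-1})^2\le2.5\,\ell_j$. Now $a_{1,0}=1$ and $a_{s,0}=a_{s-1,m}$, so the differences telescope across the stages. By the Cauchy--Schwarz inequality,
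\begin{equation}\label{eq:chain}
|a_{s,m}(x)|\le\tfrac12\ \text{ for some }s\quad\Longrightarrow\quad\sum_{s'=1}^Bq_{s'}(x)\ge\frac1{10Bm}.
\end{equation}

\emph{The case $B=1$.} The Hessian is constant, and it is bounded by \eqref{eq:linkbounds}. Let $x^*$ be the minimizer that vanishes outside the layers. Then $\frac\eta2\|x^*\|^2\le f^*\le3\eta m$, so $\|x^*\|^2\le6m$ and $f^*\le1/(40m)$.

Suppose that $q_1(x)<1/(10m)$. By \eqref{eq:chain}, $|a_{1,m}(x)|>1/2$. Also $\|x_j\|\le\|\mG_j\|\|x_{j-1}\|+\sqrt{\ell_j}$, which gives $\|x_{1,m}\|\le1.01\,(1+\sqrt{mq_1(x)})<2$. So either hypothesis of the lemma forces $q_1(x)\ge1/(10m)$, and then $f(x)-f^*\ge1/(20m)$.

\emph{The case $B\ge2$.} For a direction $e$, let $e^{(s)}$ be its restriction to the coordinates on which $q_s$ depends. Each coordinate occurs in at most two of these restrictions. Since $q_s$ is a nonnegative convex quadratic, \eqref{eq:linkbounds} gives
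\[
\nabla^2q_s[e,e]\le13\|e^{(s)}\|^2,\qquad \la\nabla q_s,e\ra^2\le26\,q_s\,\|e^{(s)}\|^2 .
\]
The function $\phi(t):=\theta h(t/\theta-2)$ is convex and satisfies $0\le\phi'\le1$, $\phi''\le C/\theta$ and $|\phi'''|\le C/\theta^2$. The last two derivatives vanish for $t\ge3\theta$. By the chain rule,
\[
0\le\nabla^2(\phi\circ q_s)[e,e]\le C\|e^{(s)}\|^2,\qquad
|\nabla^3(\phi\circ q_s)[e,e,e]|\le C\theta^{-1/2}\|e^{(s)}\|^3 .
\]
Summing over $s$ shows that $F$ is convex, with second derivative at most $C$ and third derivative at most $C\theta^{-1/2}\le C'B\sqrt m$.

We have $F\ge0$ and $F(\hat x)=0$. By \eqref{eq:qupper}, $F(x)\le\sum_sq_s(x)\le13(1+\|x\|^2)$. Therefore
\begin{equation}\label{eq:far}
\|x\|\ge5\rho\quad\Longrightarrow\quad F(x)-W(x)<-\rho^2\quad\Longrightarrow\quad f=W\text{ near }x .
\end{equation}
With $h$ and its derivatives evaluated at $(F-W)/\rho^2$,
\[
\nabla^2f=h'\,\nabla^2F+(1-h')\,\nabla^2W+\rho^{-2}h''\,\nabla(F-W)\nabla(F-W)^\top\succeq0 .
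\]
On the ball $\|x\|\le5\rho$ we have $\|\nabla(F-W)\|\le C\rho$, because $\nabla F(\hat x)=0$. Hence $\|\nabla^2f\|\le C$ everywhere. Differentiating once more bounds the third derivative by $C(B\sqrt m+1/\rho)$.

Finally, $f\ge\max\{F,W\}\ge0$. Since $W(\hat x)\le-\rho^2$, we have $f(\hat x)=F(\hat x)=0$, so $\hat x$ is a minimizer. If $\|x_{s,m}\|\ge5\rho$, then $f(x)\ge W(x)\ge\rho^2$. If $|a_{s,m}(x)|\le1/2$, then \eqref{eq:chain} gives
\[
f(x)\ge F(x)\ge\sum_{s'}q_{s'}(x)-2B\theta\ge\frac1{20Bm}.
\]
\qed

\subsection{Products with a Gaussian matrix}

The next lemma shows that multiplying by the transpose of a tall Gaussian matrix gives almost nothing outside the directions to which the matrix itself has been applied. The conditioning argument is standard; see, for example, \cite{bm}.

\begin{lemma}\label{lem:gauss}
Let $\Gamma$ have $k$ columns and independent $\mathcal N(0,\sigma^2)$ entries. A procedure, which may use any data independent of $\Gamma$, adaptively requests finitely many products $\Gamma v$ and at most $T$ products $\Gamma^\top y$. It then outputs a vector $y$ with $\|y\|\le1$. If $V$ is the span of the requested vectors $v$, then
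\[
\E\|\Pi_{V^\perp}\Gamma^\top y\|^2\le(T+1)k\sigma^2 .
\]
\end{lemma}

\begin{proof}
Treat the output as one more request. Apply the Gram--Schmidt process to the vectors $y$ in order, obtaining $y_1,\dots,y_{T+1}$. Here a vector is set to zero if it is absent or depends on the earlier ones. Let $Y_l$ and $V_l$ be the spans of the vectors $y$ and $v$ requested before $y_l$.

Each product reveals linear functionals of $\Gamma$ that are determined by the past. By induction on the requests, the component of $\Gamma$ orthogonal to the revealed functionals keeps its centered Gaussian law, conditionally on the past. Just before $y_l$ is requested, this component is $\Pi_{Y_l^\perp}\Gamma\,\Pi_{V_l^\perp}$. Since $y_l\perp Y_l$, we get $\E\|\Pi_{V_l^\perp}\Gamma^\top y_l\|^2\le k\sigma^2$.

The output equals $\sum_l\la y,y_l\ra y_l$, and $V_l\subset V$. By the Cauchy--Schwarz inequality,
$\|\Pi_{V^\perp}\Gamma^\top y\|^2\le\sum_l\|\Pi_{V_l^\perp}\Gamma^\top y_l\|^2$.
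\end{proof}

\subsection{The truncated run}\label{sec:trunc}

Fix cells, windows and a method as in Lemma~\ref{lem:key}. Let $f_s$ be defined by \eqref{eq:f} with only the first $s$ terms of $F$. If $B=1$, let $f_1:=f$. In the \emph{truncated run}, the calls of window $s$ are answered using $f_s$. We analyze this run first, and show afterwards that it agrees with the true one.

For a step $t$ in window $s$, let $\cH_t$ be the following information. It contains the layers of the stages $1,\dots,s$, all matrices of the stages $1,\dots,s-1$, and $\mG_{s,1}$. Further, take any $j\ge2$ and any cells $c,c'$. Let $\Gamma$ be the submatrix of $\mG_{s,j}$ with rows in $c'$ and columns in $c$. For every earlier step $t'$ of the window, $\cH_t$ contains
\begin{itemize}
\item[(I1)] the product of $\Gamma^\top$ with the part of $x^{t'}_{s,j}$ in $c'$;
\item[(I2)] the product of $\Gamma$ with the part of $x^{t'}_{s,j-1}$ in $c$, if $c'\subset S_{t'}$;
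\item[(I3)] the matrix $\Gamma$, if $c\cup c'\subset S_{t'}$.
\end{itemize}
For $x=x^{t'}$ and $e\in\R^{S_{t'}}$, we have
\[
\la x_j+e_j,\mG_j(x_{j-1}+e_{j-1})\ra=\la\mG_j^\top x_j,\,x_{j-1}+e_{j-1}\ra+\la e_j,\mG_jx_{j-1}\ra+\la e_j,\mG_je_{j-1}\ra .
\]
The three terms are determined by (I1), (I2) and (I3), respectively. So this information determines the entire restriction of $f_s$ to $x^{t'}+\R^{S_{t'}}$. It also determines all answers in earlier windows. Hence $x^t$ and $S_t$ are functions of $\cH_t$. Apart from the slowness of the windows, this is the only property of the method that we use.

\begin{lemma}\label{lem:overlap}
If $r$ is large enough in terms of $B,m,T,\bar b$, then the following holds with probability at least $0.95$. The event $\cG_0$ occurs, and in the truncated run, for every $s$ and every step $t$ of window $s$,
\begin{equation}\label{eq:overlap}
|\la u_{s,m},x^t_{s,m}\ra|\le2\sqrt\alpha\,\|x^t_{s,m}\| .
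\end{equation}
\end{lemma}

\begin{proof}
\emph{A good event.} Let $\Pi_c$ be the coordinate projection onto the cell $c$. Fix $\gamma>0$ with $\gamma\bar b\le\eta/2$ and $4m\gamma\bar b^{2m}\le\alpha$. Let $\cG$ be the event that
\[
\|\mG_{s,j}^\top\Pi_c\mG_{s,j}-\nu_j(c)\mI\|\le\gamma\qquad\text{for all }s,j,c .
\]
Summing over $c$ shows that $\cG\subset\cG_0$. The fraction of $I_{s,j}$ that lies in $c$ has mean $\nu_j(c)$ and variance at most $1/r$. Given the layers, $\mG_{s,j}^\top\Pi_c\mG_{s,j}$ differs from this fraction times $\mI$ by at most $C/\sqrt r$ in expected norm \cite[Theorem 4.6.1]{hdp}. Thus $\Prob(\cG)\to1$ as $r\to\infty$, uniformly over the partitions.

\emph{Decomposition into paths.} Fix $s$ and drop it from the notation. For $\omega=(c_1,\dots,c_j)$, put
\[
z_\omega:=\Pi_{c_j}\mG_j\cdots\Pi_{c_2}\mG_2\,\Pi_{c_1}\mG_1\in\R^{r^j},
\]
and give the empty path the vector $1$ and the weight $1$. Then $u_m$ is the sum of $z_\omega$ over all paths of length $m$. On $\cG$ we have $\|\mG_j\|\le2$ and $\|z_\omega\|\le2$.

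Take two paths $\omega,\omega'$ of length $j$. If they end in different cells, their vectors are orthogonal. If both end in $c$, then on $\cG$ the product $\la z_\omega,z_{\omega'}\ra$ is within $4\gamma$ of $\nu_j(c)\la z_{\omega^-},z_{\omega'^-}\ra$. By induction, $\la z_\omega,z_{\omega'}\ra$ is within $4j\gamma$ of $\nu(\omega)\one_{\omega=\omega'}$. Since the window is slow, on $\cG$ and at each of its steps $t$ we have
\begin{equation}\label{eq:openpart}
\Bigl\|\sum_{\substack{\omega\text{ of length }m\\ \text{open at }t}}z_\omega\Bigr\|^2\le\alpha+4m\gamma\bar b^{2m}\le2\alpha .
\end{equation}

\emph{Paths that are not open.} Let $\delta_j$ be the supremum of
\[
\E\Bigl[\one_{\cG}\,\one_{\{\omega\text{ is not open at }t\}}\,|\la y,z_\omega\ra|\Bigr]
\]
over all paths $\omega$ of length $j$, all steps $t$ of the window, and all vectors $y$ with $\|y\|\le1$ that are functions of $\cH_t$. Then $\delta_1=0$. We claim that
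\begin{equation}\label{eq:rec}
\delta_j\le2(T+1)\,\delta_{j-1}+2\sqrt{(T+1)/r}\qquad(j\ge2).
\end{equation}
Let $\Gamma$ be the submatrix of $\mG_j$ with rows in $c_j$ and columns in $c_{j-1}$. Identifying vectors on a cell with their extensions by zero, we have $z_\omega=\Gamma z_{\omega^-}$, and we may assume that $y$ is supported on $c_j$. We split the event that $\omega$ is not open at $t$ into two cases.

Suppose first that $c_{j-1}$ and $c_j$ are linked at $t$. By Definition~\ref{def:open}(i), $\omega^-$ is not open at $t$. By (I3), $\Gamma^\top y$ is a function of $\cH_t$ in this case, and its norm is at most $2$ on $\cG$. Since $\la y,z_\omega\ra=\la\Gamma^\top y,z_{\omega^-}\ra$, this case contributes at most $2\delta_{j-1}$.

Suppose next that the two cells are not linked at $t$. Then $\Gamma$ has been seen only through (I1) and (I2). Let $V$ be the span of the vectors to which it was applied in (I2). On $\cG$,
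\begin{equation}\label{eq:split}
|\la y,z_\omega\ra|\le2\|\Pi_Vz_{\omega^-}\|+2\|\Pi_{V^\perp}\Gamma^\top y\| .
\end{equation}
To bound the second term, condition on the layers and on everything in the matrices other than $\Gamma$. Consider the procedure that follows the truncated run up to step $t$ and outputs $y$, but stops and outputs $0$ if (I3) is about to reveal $\Gamma$. The matrix $\Gamma$ has at most $r^{j-1}$ columns, and its entries have variance $r^{-j}$. By Lemma~\ref{lem:gauss}, the second term of \eqref{eq:split} contributes at most $2\sqrt{(T+1)/r}$.

To bound the first term, apply the Gram--Schmidt process to the vectors in (I2) in order of time. This gives an orthonormal basis $(v_{t'})$ of $V$, indexed by some of the steps $t'<t$ with $c_j\subset S_{t'}$. Put $v_{t'}=0$ at the other steps. Each $v_{t'}$ is a function of $\cH_{t'}$. If $v_{t'}\ne0$, then $\omega^-$ was not open at $t'$, since otherwise $\omega$ would be open at $t$ by Definition~\ref{def:open}(ii). Hence
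\[
\|\Pi_Vz_{\omega^-}\|\le\sum_{t'<t}\one_{\{\omega^-\text{ is not open at }t'\}}\,|\la v_{t'},z_{\omega^-}\ra| ,
\]
and the first term of \eqref{eq:split} contributes at most $2T\delta_{j-1}$. This proves \eqref{eq:rec}.

\emph{Conclusion.} By \eqref{eq:rec}, $\delta_m\to0$ as $r\to\infty$, at a rate that depends only on $T$ and $m$. Take $y=x^t_m/\|x^t_m\|$, or $y=0$ if $x^t_m=0$. There are at most $\bar b^m$ paths of length $m$, and $T+1$ steps in all the windows together. Consider the event that $\cG$ occurs and, at some step,
\[
\sum_{\substack{\omega\text{ of length }m\\ \text{not open at }t}}|\la y,z_\omega\ra|>\frac{\sqrt\alpha}2 .
\]
By Markov's inequality, its probability tends to zero as $r\to\infty$. On $\cG$ and outside this event, \eqref{eq:openpart} gives $|\la y,u_m\ra|\le(\sqrt2+\frac12)\sqrt\alpha\le2\sqrt\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:keyproof}

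Fix $r$ as in Lemma~\ref{lem:overlap}. In the truncated run, a point $x^t$ of window $s$ is a function of the layers and matrices of the first $s$ stages. Given these, any particular coordinate belongs to a layer of a later stage with probability at most
\[
\frac{Bmr^m}{\min\{|P_1|,|P_2|\}-Bmr^m}.
\]
If the pools are large enough, Markov's inequality shows that with probability at least $0.95$, for all $s$ and all steps $t$ of window $s$,
\begin{equation}\label{eq:hidden}
\|x^t\|\le5\rho\quad\Longrightarrow\quad\sum_{s'>s}\sum_{j=1}^m\|x^t_{s',j}\|^2\le\frac\theta{30}.
\end{equation}
From now on assume $\cG_0$, \eqref{eq:overlap} and \eqref{eq:hidden}. These hold together with probability at least $0.9$. By \eqref{eq:overlap},
\begin{equation}\label{eq:smalla}
\|x^t_{s,m}\|\le5\rho\quad\Longrightarrow\quad a_{s,m}(x^t)^2\le410\,\alpha Bm\le\frac\theta{30}.
\end{equation}

We claim that
\begin{equation}\label{eq:agree}
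f=f_s\ \text{ near }x^t,\qquad\text{for every step $t$ of window $s$.}
\end{equation}
For $B=1$ there is nothing to prove. If $\|x^t\|\ge5\rho$, both functions equal $W$ near $x^t$, by \eqref{eq:far} and because truncation only decreases $F$. Otherwise, \eqref{eq:qupper}, \eqref{eq:hidden} and \eqref{eq:smalla} give $q_{s'}(x^t)<\theta$ for all $s'>s$. So the omitted terms of $F$ vanish near $x^t$, and \eqref{eq:agree} follows.

By induction on $t$, the run on $f$ coincides with the truncated run. Let $s$ be the last window. By \eqref{eq:smalla}, either $\|x^{T+1}_{s,m}\|\ge5\rho$ or $|a_{s,m}(x^{T+1})|\le1/2$. Lemma~\ref{lem:function} gives $f(x^{T+1})-f^*\ge1/(20Bm)$.

It remains to rescale. Put
\[
\tilde f(x):=40Bm\,\eps\cdot f\bigl(3\sqrt{Bm}\,x/R\bigr).
\]
A method for $\tilde f$ is a method for $f$ with the same sets, and the error above becomes at least $2\eps$. On $\cG_0$, the function $\tilde f$ has a minimizer of norm at most $R$. Its gradient has Lipschitz constant at most $CB^2m^2\eps/R^2$. Its Hessian has Lipschitz constant at most $CB^{7/2}m^3\eps/R^3$, and is constant if $B=1$. So $\tilde f\in\cF$ by \eqref{eq:admiss}, if $c_0$ is small enough. The required distribution is the law of $\tilde f$ conditioned on $\cG_0$. The event that we used is contained in $\cG_0$, so conditioning does not decrease its probability. \qed

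\subsection{Proof of Lemma~\ref{lem:slow}}

We first record a consequence of Definition~\ref{def:open}, valid for any pools. For a path $(c_1,\dots,c_m)$, call an index $j\ge2$ \emph{free} if $c_{j-1}$ and $c_j$ are linked at the last step of the window.
\begin{quote}
$(\ast)$ If the path is open at the last step, then each non-free index $j$ has an earlier step $t_j$ in the window with $c_j\subset S_{t_j}$, and these steps increase strictly with $j$.
\end{quote}
To see this, go backwards along the path, starting from the last step. At a free index, the shorter path is open at the current step. At a non-free index, condition (ii) must hold. It supplies a strictly earlier step $t_j$ at which the shorter path is open, and we continue from that step.

Now let $T_0$ be the number of steps before the last one, and fix their sets. The weight $\nu$ is the law of a path with independent cells, and each cell lies in a given $S_t$ with probability at most $p$. Put $k:=\lceil(m-1)/2\rceil\ge m/3$. Every path has at least $k$ free indices or at least $k$ non-free ones.

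An index is free with probability at most $T_0p^2\le2^{-14}$. Among $k$ free indices, at least $k/2$ have the same parity, and indices of the same parity involve disjoint pairs of cells. So the paths of the first kind have weight at most
\[
2^m\,(2^{-14})^{m/6}=2^{-4m/3}\le2^{-m-1}.
\]
For open paths of the second kind, use $(\ast)$ and take a union bound over $k$ indices and $k$ steps. Their weight is at most
\[
2^m\binom{T_0}{k}p^k\le2^m\Bigl(\frac{eT_0p}{k}\Bigr)^k\le2^m\bigl(3e\cdot2^{-14}\bigr)^{m/3}\le2^{-m-1}.
\]
Adding the two bounds proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

For a given $m$, put
\begin{equation}\label{eq:z}
\xi(m):=\min\bigl\{c_0\sqrt\kappa/m,\ (c_0K/m^3)^{2/7}\bigr\}.
\end{equation}
Choose
\[
m:=\max\bigl\{3,\ \min\{\lfloor c_0\sqrt\kappa\rfloor,\lceil p/\pi\rceil\}\bigr\},\qquad B:=\max\{1,\lfloor\xi(m)\rfloor\}.
\]
This pair is admissible if $\kappa_0$ is large, and $m\pi\le3p$. Since $B\ge(1+\xi(m))/3$,
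\[
Bm\ge c\min\bigl\{\sqrt\kappa,\ m+m^{1/7}K^{2/7}\bigr\}\ge c'\,p\,N(p,\pi).
\]
The last inequality holds because $m\ge c\min\{\sqrt\kappa,\,p/\pi\}$. It therefore suffices to consider methods with $T\le Bm/(60p)$ calls.

Let the cells be the blocks, and let the pools be two blocks that attain $\pi$. They may coincide, as when $b=1$. The only path of length $m$ with positive weight alternates between these two blocks. Number, in order, the steps whose set contains at least one of the two. End a window at each step whose number is a multiple of $m-1$, at each step whose set contains both blocks, and at step $T+1$.

Before the last step of a window, the two blocks never appear together, and at most $m-2$ sets contain one of them. By $(\ast)$, the alternating path is not open at the last step. So every window is slow.

The expected number of windows that end at a step $t\le T$ is at most
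\[
T\Bigl(\pi+\frac{2p}{m-1}\Bigr)\le\frac{6pT}{m}\le\frac B{10}.
\]
Hence, with probability at least $0.9$, this number is less than $B$, and there are at most $B$ windows in all. Condition on such a sequence of sets and on the coins of the method, and apply Lemma~\ref{lem:key}. Its distribution does not depend on what we conditioned on. So the error exceeds $\eps$ with overall probability at least $0.81$, and the same is true for some fixed $f\in\cF$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Let $n:=1/p$, and let both pools consist of all coordinates. Condition on the coins of the method. Under (R2), the cells are the blocks, and $\bar b=b$. Under (R3), condition also on the sets. Put two coordinates in the same cell if they belong to the same sets among $S_1,\dots,S_T$, so that $\bar b=2^T$. In both cases each $S_t$ is a union of cells with $|S_t|\le pd$.

There is an absolute integer $m_0\ge3$ such that $m\ge m_0(1+\log B)$ implies $2^{-m}\le\alpha$. Take an admissible pair with this property. Use consecutive windows of $T_0+1$ steps, the last one possibly shorter, where $T_0:=\lfloor2^{-14}n\min\{m,n\}\rfloor$. By Lemma~\ref{lem:slow}, they are slow for every choice of the sets. If
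\begin{equation}\label{eq:budget}
T\le2^{-14}\,Bn\min\{m,n\},
\end{equation}
then $T<B(T_0+1)$, so there are at most $B$ windows. Lemma~\ref{lem:key} applies. Averaging over the coins and the sets gives a fixed $f\in\cF$ on which the method fails with probability at least $0.9$.

It remains to choose $(B,m)$. Put $\lambda:=1+p\log(2+K)$, and note that
\[
N(p,p^2)\le N_1+N_2,\qquad N_1:=n\min\{\sqrt\kappa,\,n\},\qquad N_2:=n\min\{\sqrt\kappa,\,n^{1/7}K^{2/7}\}.
\]
First take $B=1$ and $m=\lfloor c_0\sqrt\kappa\rfloor$, which is at least $m_0$ if $\kappa_0$ is large. The right side of \eqref{eq:budget} is then at least $cN_1$.

Next take $m=\lceil m_0n\lambda\rceil$. By \eqref{eq:z},
\[
n^2\xi(m)\ge cN_2/\lambda .
\]
If $\xi(m)\ge1$, take $B=\lfloor\xi(m)\rfloor$. The pair is admissible. Since $B\le2+K$, it also satisfies $m\ge m_0(1+\log B)$. The right side of \eqref{eq:budget} is then at least $c'N_2/\lambda$. If $\xi(m)<1$, then $N_2/\lambda\le Cn^2$. Since also $N_2\le n\sqrt\kappa$, we get $N_2/\lambda\le C'N_1$, and the first choice suffices. In every case one of the two choices allows $c''N(p,p^2)/\lambda$ calls. \qed

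\subsection{Proof of Corollary~\ref{cor:exact}}

Follow each call $(x,S)$ by an extra step with the empty set. In the proof of Theorem~\ref{thm:free}, replace $T_0$ by the largest odd integer not exceeding $2^{-14}n\min\{m,n\}$. It is positive because $n\ge2^{14}$. Each call and its extra step now lie in the same window, and the number of allowed calls changes by a constant factor.

In window $s$ of the truncated run, let the point $x^+$ of the extra step be the minimizer of $f_s$ over $x+\R^S$ nearest to $x$, and return it to the method. On $\cG_0$ this point exists and is unique, since $f_s$ is either convex and coercive or a nonnegative convex quadratic. If it is not well defined, put $x^+=x$. The information (I1)--(I3) from the call determines the restriction of $f_s$ to $x+\R^S$. So $x^+$ is a function of the information available before the extra step, and Sections~\ref{sec:trunc} and~\ref{sec:keyproof} apply to the extended run.

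By \eqref{eq:agree}, $f(x^+)=f_s(x^+)$. Moreover, $f\ge f_s$ everywhere, since $h$ is nonnegative and nondecreasing. Hence $x^+$ minimizes $f$ over $x+\R^S$, and every other minimizer of $f$ over this set also minimizes $f_s$ there. So $x^+$ is also the minimizer of $f$ nearest to $x$. The truncated run again coincides with the true one. \qed

\end{document}
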